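# Guidance Divides the Order: Sharp Step Counts for Classifier-Free Guidance Beyond Gaussians

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifier-free guidance (CFG) is commonly run with a deterministic ODE solver. Zhang [1] showed that guidance of weight $w$ contracts discriminative directions like $\sigma^{1+w}$, and gave a fitted step that is first-order accurate on one Gaussian coordinate, uniformly in the terminal noise $\sigma_{\min}$. We develop the accuracy theory for general data, where the picture is different.

With a Gaussian marginal and an arbitrary class, an explicit one-step solver of exact order $p$ needs $\sigma_{\min}^{-w/p}$ steps in the worst case. The upper and lower bounds match up to logarithms, and below the threshold the solver loses one of two equally likely modes. The uniform order of such a solver is therefore at most $p/w$, however its coefficients are fitted.

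We then bound the contraction responsible by the Kullback–Leibler divergence between class and marginal. For every data distribution and every bounded class of fixed positive prior, guided DDIM consequently reaches fixed total-variation accuracy in a number of steps quasi-polynomial in the dimension and $\log(1/\sigma_{\min})$. Finally, letting the order grow removes the barrier: extrapolated DDIM has cost polynomial in $w$, the dimension, and the logarithms of the inverse prior, noise level and accuracy. All results assume exact denoisers.

## 1 Introduction

How many steps does a guided sampler need to reproduce the law of the flow it discretizes? Without guidance, DDIM [4] has polynomial guarantees that require no smoothness of the data [12]. For CFG [3], Zhang [1], building on [2], identified a terminal exponent $1+w$ and replaced the guidance coefficient $w(r-1)$ by $r^{1+w}-r$, where $r=\sigma_{n+1}/\sigma_n$. That paper proves uniform first-order accuracy for a point-mass class inside a Gaussian marginal and leaves a general accuracy theory open. As in [1], our reference is always the exact guided flow.

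**Contraction makes small errors decisive.** An order-$p$ solver with log-step $h$ typically misplaces a sample by about $h^p\sigma$ at noise level $\sigma$. The unguided law is smooth at scale $\sigma$, so this is harmless. The guided law can have width $\sigma^{1+w}$. Once $\sigma^w<h^p$, the error can move the whole law across the boundary between two modes.

**Information limits the contraction.** Guidance contracts faster than $\sigma$ only where the marginal posterior is wider than the class posterior. In that situation further denoising reveals information about the label. A label of prior probability $e^{-k}$ has at most $k$ nats to reveal, which limits the total contraction.

**The repair is to raise the order.** A contraction by $e^{-a}$ multiplies the step count by at most $e^{a/p}$. Taking $p$ comparable to $a$ makes this factor constant, at polynomial cost per step.

**Contributions.**

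- **A sharp order barrier.** The worst-case step count under a Gaussian marginal is $\sigma_{\min}^{-w/p}$ up to logarithms (Theorems 1 and 2). The exponent $w/p$ also suffices for log-concave and manifold marginals.
- **A distribution-free guarantee.** An information inequality for posterior covariances gives quasi-polynomial step counts for DDIM+CFG and fitted CFG (Theorem 3).
- **A polynomial-cost solver.** Extrapolated DDIM has polynomial cost in general, and nearly linear cost in the dimension at fixed prior, weight and accuracy (Theorem 4).

Section 5 states the limits of these claims.

## 2 The guided flow and its excess exponent

**The flow.** Choose units with $\sigma_{\max}=1$. Put $\lambda=-\log\sigma$, $\Lambda=\log(1/\sigma_{\min})\ge2$, and $g=1+w$ with $w\ge0$. Let $p_{\rm c},p_{\rm u}$ be the class and marginal laws on $\mathbb R^d$. For $i\in\{{\rm c},{\rm u}\}$ define

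$$U_i(x,\sigma)=-\log\int e^{-|x-y|^2/2\sigma^2}p_i(dy),\qquad p_{i,\sigma}=(2\pi\sigma^2)^{-d/2}e^{-U_i}.$$

The posterior $\mu_i(dy)\propto e^{-|x-y|^2/2\sigma^2}p_i(dy)$ has mean $D_i(x,\sigma)$, and $J_i=\nabla D_i=\operatorname{Cov}(\mu_i)/\sigma^2\succeq0$. By the definition of $U_i$ and Jensen's inequality,

$$\mathbb E_{\mu_i}e^{|Y-x|^2/2\sigma^2}=e^{U_i},\qquad |D_i-x|^2/\sigma^2+\operatorname{tr}J_i\le2U_i. \tag{1}$$

The guided flow is

$$\frac{dX}{d\lambda}=gD_{\rm c}-wD_{\rm u}-X,\qquad X_0\sim\mathcal N(0,I). \tag{2}$$

Its field is smooth and, by (1), grows at most linearly. It therefore defines a flow of diffeomorphisms.

**The excess exponent.** Set

$$\chi=\max_{|v|\le1}v^\top(wJ_{\rm u}-gJ_{\rm c})v,\qquad \mathcal A=\int_0^\Lambda\chi(X_\lambda,\sigma)\,d\lambda .$$

A tangent vector $v$ of (2) satisfies $(v/\sigma)'=(gJ_{\rm c}-wJ_{\rm u})(v/\sigma)$. Thus $|v|/\sigma$ shrinks at rate at most $\chi$. Without guidance $\chi=0$. On the Gaussian model of [1], $\chi$ is the amount by which the largest guided exponent exceeds one.

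**Hypothesis 1 (class of rarity $k$).** The law $p_{\rm c}$ is supported in the unit ball. There are random vectors $Y\sim p_{\rm c}$ and $Y'$ with $|Y-Y'|\le\sigma_{\min}$ and $\operatorname{Law}(Y')\le e^kp_{\rm u}$.

The second condition holds for a class of prior probability $e^{-k}$, meaning $p_{\rm c}\le e^kp_{\rm u}$. It also holds if $p_{\rm u}(B(y,\sigma_{\min}))\ge e^{-k}$ on the class support: draw $Y'$ from $p_{\rm u}$ conditioned on $B(Y,\sigma_{\min})$. So even a singular class inside a fixed nondegenerate Gaussian has $k=O(\Lambda)$.

**The solvers.** We use $N$ steps of length $h=\Lambda/N$ in $\lambda$.

**Definition 1 (one-step scheme).** An $S$-stage scheme maps $x$ at level $\sigma$ to $T(x)=\xi_{S+1}$ at level $\sigma e^{-h}$, where

$$\xi_j=x+h\sum_{l<j}\ \sum_{i\in\{{\rm c},{\rm u}\}}a^i_{jl}(h)\,\bigl[D_i(\xi_l,\sigma e^{-c_lh})-\xi_l\bigr].$$

Here $c_l\in[0,1]$, and the coefficients are analytic at $h=0$ and may depend arbitrarily on $w$. The scheme has *order* $p\ge1$ if its one-step error is $O(h^{p+1})$ for all smooth maps $D_{\rm c},D_{\rm u}$. The order is *exact* if, for some real $\alpha$, this error is not $O(h^{p+2})$ when $D_{\rm c}=\alpha x$ and $D_{\rm u}=x$.

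Exactness is automatic when $S=p$. The amplification factor then has degree at most $p$ in $\alpha$, while the $h^{p+1}$ coefficient of $e^{hg(\alpha-1)}$ has degree $p+1$. This covers DDIM+CFG, fitted CFG, Heun's method [5], and single-step DPM-Solver-2 and -3 [6].

Fix $0<\varepsilon\le1/3$. Let $N_*$ be the least integer such that, for all $N\ge N_*$, the output law is within $\varepsilon$ of $\operatorname{Law}(X_\Lambda)$ in total variation. With $C$ a large absolute constant, put

$$K=C\bigl(d\Lambda+g(k+g+\log(1/\varepsilon))\bigr),\qquad \Gamma=gK\Lambda. \tag{3}$$

**Proposition 1 (contraction controls the step count).** *Under Hypothesis 1 there is an event $\Omega$ of probability at least $1-\varepsilon/4$ on which $U_{\rm c},U_{\rm u}\le K$ along the whole trajectory. If $a\ge0$ and $\mathbb P(\Omega,\ \mathcal A>a)\le\varepsilon/2$, then every scheme of order $p$ has*

$$N_*\le C\,\Gamma\,\bigl(\Gamma^3e^{a}/\varepsilon\bigr)^{1/p}, \tag{4}$$

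*where $C$ depends only on the scheme's coefficients.*

All proofs are in Appendix A.

## 3 The order barrier and the extrapolated repair

**Theorem 1 (order barrier).** *Fix $w,b>0$ and a scheme of exact order $p$, and let $p_{\rm u}=\mathcal N(0,b)$ on $\mathbb R$. There is a constant $C$ such that, for every sufficiently small $\sigma_{\min}$, some class $p_{\rm c}\le\sigma_{\min}^{-1}p_{\rm u}$ on $[-1,1]$ has these two properties.*

*(a) The exact flow ends in each of $\{x\ge\Lambda\sigma_{\min}/2\}$ and $\{x\le-\Lambda\sigma_{\min}/2\}$ with probability at least $0.49$.*

*(b) For every $N$ with $\Lambda^C\le N\le\Lambda^{-C}\sigma_{\min}^{-w/p}$, the scheme's output has one fixed sign with probability at least $0.99$.*

The class has two modes, separated by many multiples of $\sigma_{\min}$. The exact guided flow samples them equally often, and the solver drops one.

**Theorem 2 (matching upper bound).** *Consider any scheme of order $p$.*

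*(a) If Hypothesis 1 holds and $p_{\rm u}$ is log-concave, then $N_*\le C\Gamma(\Gamma^3/\varepsilon)^{1/p}\sigma_{\min}^{-w/p}$.*

*(b) Suppose $p_{\rm u}$ has a positive continuous density on a compact $C^2$ submanifold without boundary. For any class on this manifold and in the unit ball, $N_*\le\sigma_{\min}^{-w/p-o(1)}$ as $\sigma_{\min}\to0$.*

**Corollary 1 (the exact guidance tax).** *In the setting of Theorem 1, for fixed $\varepsilon$ and small $\sigma_{\min}$,*

$$\Lambda^{-C}\sigma_{\min}^{-w/p}\ \le\ \sup_{p_{\rm c}\text{ on }[-1,1]}N_*\ \le\ \Lambda^{C}\sigma_{\min}^{-w/p}.$$

*Moreover, a Wasserstein error bound $W_1\le Ch^{\nu}$ that is uniform in $p_{\rm c}$ and $\sigma_{\min}$ requires $\nu\le p/w$.*

**Remark 1 (what the calibration model misses).** On a centred Gaussian coordinate, solver errors are multiplicative and contract along with the sample. An asymmetric class adds an offset that does not. At guidance scale $7.5$, Corollary 1 limits the uniform order of both DDIM+CFG and fitted CFG to $1/6.5$.

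**Arbitrary marginals.** For mixtures and irregular supports, $J_{\rm u}$ can be very large. Estimate (1) gives only $\mathcal A\le2\Gamma$ on $\Omega$, which makes (4) exponential in $d$. The next theorem replaces this by a squared logarithm.

**Theorem 3 (information bounds the contraction).**

*(a) For any laws $p_{\rm c},p_{\rm u}$ on $\mathbb R^d$, any $K\ge1$, and $\Gamma=gK\Lambda$,*

$$\int_0^\Lambda\!\!\int_{\{U_{\rm c},U_{\rm u}\le K\}}\chi\;p_{{\rm c},\sigma}\,dx\,d\lambda\ \le\ C\bigl(1+g^4\,\mathrm{KL}(p_{\rm c}\|p_{\rm u})\log^2\Gamma\bigr),$$

*with $C$ absolute.*

*(b) If $p_{\rm c}\le e^kp_{\rm u}$ is supported in the unit ball, then every scheme of order $p\ge1$ has*

$$N_*\le\exp\bigl(C'\log^2(d\Lambda)\bigr),$$

*where $C'$ depends only on the scheme, $w$, $k$ and $\varepsilon$.*

For a fixed class of positive prior, the step count thus grows more slowly than every power of $1/\sigma_{\min}$. The dependence on $k$ must be at least exponential, since the class of Theorem 1 has $k=\Lambda$ and $N_*\ge k^{-C}e^{wk/p}$. A solver of growing order avoids this cost.

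**Definition 2 (extrapolated DDIM).** Let $T^{(n)}$ go from $\sigma$ to $\sigma e^{-h}$ by $n$ DDIM+CFG substeps equally spaced in $\sigma$. Set

$$T=\sum_{n=1}^p\frac{(-1)^{p-n}n^p}{n!\,(p-n)!}\,T^{(n)}.$$

DDIM is Euler's method in $\sigma$, so this is classical Richardson extrapolation and has order $p$ [18, §II.9]. One step uses at most $2p^2$ denoiser evaluations.

**Theorem 4 (polynomial cost).** *Under Hypothesis 1, extrapolated DDIM with $O(\Gamma)$ steps and a suitable order reaches total-variation error $\varepsilon$. The number of denoiser evaluations is at most*

*(a) $C\Gamma^3$, for every marginal;*

*(b) $C\Gamma\,(w\Lambda+\log(\Gamma/\varepsilon))^2$, if $p_{\rm u}$ is log-concave;*

*(c) $C'd\Lambda^2\log^4(d\Lambda)$, if $p_{\rm c}\le e^kp_{\rm u}$.*

*Here $C$ is absolute, and $C'$ depends only on $w$, $k$ and $\varepsilon$.*

On the class of Theorem 1, part (b) gives $O(\Lambda^4)$ evaluations, whereas the fixed-order scheme has $N_*\ge\Lambda^{-C}e^{w\Lambda/p}$.

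## 4 Related work

The closest result is the uniform accuracy theorem of [1]. For the stochastic guided sampler, Xu et al. [9] prove total-variation bounds when the densities are bounded above and below. For deterministic guidance, [10, 11] prove attraction to the class support or a local cluster, which does not control the weights of the modes. The distortions studied in [16] belong to the guided dynamics itself, while the mode in Theorem 1 is lost through discretization. Lu et al. [6] observed that fast solvers deteriorate under strong guidance.

Unguided convergence is established in [12, 13], and high-order collocation and interpolation solvers are analysed in [14, 15]. Extrapolation has been applied to diffusion samplers in [21].

Several of our tools are borrowed. The density identity in Lemma 2 is due to Jiang and Ma [7]. Analyticity estimates like Lemma 1 appear for the unguided flow in [8], and density comparison along trajectories is used in [12]. Order reduction is a classical effect of stiffness [19], and the error integral in Theorem 1 is of Melnikov type (see [20]). Theorem 3(a) is a covariance counterpart of Verdú's identity for mismatched posterior means [17].

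## 5 Discussion and limitations

**What is proved.** Under a Gaussian marginal, the exponent $w/p$ is sharp. Fitting coefficients can stabilize a guided solver, as [1] shows, but cannot change this exponent. Fixed-order solvers have quasi-polynomial cost on all bounded classes of fixed prior, and growing order gives polynomial cost in all parameters.

**What is not claimed.** Theorem 1 is a worst-case statement about a tuned class. It covers explicit one-step schemes on uniform $\lambda$-meshes, and does not address multistep methods or adaptive meshes. The constant in Theorem 3(b) contains a factor $e^{wk}$ and is far from practical. Theorem 4 assumes exact denoisers and arithmetic, and extrapolation amplifies evaluation errors. We report no experiments.

**Scope and outlook.** It remains open whether the bound of Theorem 3(b) can be made polynomial in $d\Lambda$ at fixed order. Since $\chi$ can be estimated from Jacobian–vector products, $\mathcal A$ could also be measured on learned models.

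## Appendix A. Deferred proofs

### A.1 Three lemmas

**Lemma 1 (analyticity).** *Suppose $U_i(x_0,\sigma_0)\le K$ with $K\ge1$. On the complex domain $|x-x_0|\le c\sigma_0/\sqrt K$, $|\lambda-\lambda_0|\le c/K$, the map $D_i$ is holomorphic and $|D_i-x|\le C\sigma_0\sqrt K$. At real points of this domain, $|U_i-U_i(x_0,\sigma_0)|\le1$. The constants are absolute.*

*Proof.* Translate and rescale so that $x_0=0$ and $\sigma_0=1$, and let $\mu$ be the posterior there. Moving to $(x,\lambda)$ reweights $\mu$ by $e^q$, where

$$q=\tfrac12|y|^2-\tfrac12e^{2\lambda}(x-y)\cdot(x-y),\qquad |q|\le Cc\,(1+|y|^2/K).$$

By (1) and Jensen's inequality, $\mathbb E_\mu e^{|y|^2/2K}\le e$. For small $c$ this gives $\mathbb E_\mu|e^q-1|\le\frac12$ and $\mathbb E_\mu|ye^q|\le C\sqrt K$. Now use $D_i=\mathbb E_\mu[ye^q]/\mathbb E_\mu e^q$ and $U_i-U_i(0,1)=-\log\mathbb E_\mu e^q$. ∎

**Lemma 2 (confinement).** *Assume Hypothesis 1. Let $\tilde p_\sigma=p_{{\rm c},\sigma}^g\,p_{{\rm u},\sigma}^{-w}$ and $B=(32/\varepsilon)^{2g}$. There is an event $\Omega$ of probability at least $1-\varepsilon/4$ on which $U_{\rm c},U_{\rm u}\le K$ along the trajectory, and such that for all $\lambda\le\Lambda$ and all Borel sets $E$,*

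$$\mathbb P(\Omega,\ X_\lambda\in E)\le B\int_E\tilde p_\sigma. \tag{5}$$

*Proof.* Write $L_i=\log p_{i,\sigma}$, so that $\partial_\lambda L_i=-\sigma^2(\Delta L_i+|\nabla L_i|^2)$. The velocity in (2) is $\sigma^2\nabla\log\tilde p_\sigma$. If $\rho_\lambda$ is the density of $X_\lambda$, the continuity equation gives

$$\frac d{d\lambda}\log\frac{\rho_\lambda}{\tilde p_\sigma}(X_\lambda)=-gw\sigma^2|\nabla L_{\rm c}-\nabla L_{\rm u}|^2\le0 .$$

Let $\bar y$ be the class mean. Jensen's inequality gives $\rho_0/p_{{\rm c},1}\le e^{1/2-x\cdot\bar y}$, which has $\rho_0$-mean at most $e$. The ratio $p_{{\rm u},1}/\rho_0$ has mean one. By Markov's inequality, both ratios are at most $32/\varepsilon$ on an event $\Omega_0$ of probability at least $1-\varepsilon/8$. There $\rho_0/\tilde p_1\le B$, so (5) holds for $\Omega_0$.

Put $\xi=|x-Y|/\sigma$. Hypothesis 1 gives

$$e^{-U_{\rm u}}\ge e^{-k}\,\mathbb E_{p_{\rm c}}e^{-(\xi+1)^2/2}=e^{-k-U_{\rm c}-1/2}\,\mathbb E_{\mu_{\rm c}}e^{-\xi}.$$

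By Jensen's inequality and (1),

$$U_{\rm u}-U_{\rm c}\le k+\tfrac12+\sqrt{2U_{\rm c}}. \tag{6}$$

Hence $\tilde p_\sigma\le(2\pi\sigma^2)^{-d/2}e^{g(k+g)-U_{\rm c}/2}$. Since $U_{\rm c}\ge|x|^2/4-1/2$, integration yields

$$\mathbb P\bigl(\Omega_0,\ U_{\rm c}(X_\lambda,\sigma)>K/4\bigr)\le B\,e^{g(k+g)+3d\Lambda-K/16}.$$

Take a union bound over a grid of spacing $c'/(gK)$. By (3), it removes probability at most $\varepsilon/8$ from $\Omega_0$. Call the remaining event $\Omega$. By (6), both $U_i$ are at most $K-1$ at grid points. For small $c'$, the speed bound $Cg\sigma\sqrt K$ keeps the trajectory in the domain of Lemma 1 until the next grid point. So $U_i\le K$ throughout. ∎

**Lemma 3 (one-step error).** *Let $\Phi$ be the exact one-step map. Suppose $U_{\rm c},U_{\rm u}\le K$ at $(x_0,\sigma)$ and $C_0gKh\le1$. On a complex ball $|x-x_0|\le c\sigma/\sqrt K$,*

$$|\Phi(x)-x|\le CgKh\,\frac{\sigma}{\sqrt K},\qquad |T(x)-\Phi(x)|\le(C_0gKh)^{p+1}\frac{\sigma}{\sqrt K}.$$

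*Here $C_0$ depends only on the scheme's coefficients. For extrapolated DDIM it is absolute.*

*Proof.* Start in half the ball of Lemma 1, and allow complex $|h|\le h_0=c'/(gK)$. For small $c'$, the exact solution and, by induction, all stages stay in the domain of Lemma 1. This proves the first bound. It also shows that $T-\Phi$ is holomorphic in $(x,h)$ and bounded by $C\sigma/\sqrt K$.

For extrapolated DDIM, each substep of $T^{(n)}$ moves at most $Cg\sigma\sqrt K|h|/n$, so $c'$ is absolute. The absolute values of the extrapolation weights sum to at most $(2p)^p/p!\le(2e)^p$, and the bound on $T-\Phi$ acquires this factor.

In both cases $T-\Phi$ vanishes to order $p+1$ at $h=0$ for real $x$, and hence for complex $x$. The Schwarz lemma supplies the factor $(h/h_0)^{p+1}$. ∎

### A.2 Proof of Proposition 1

Take $\Omega$ from Lemma 2. Set $\delta=(C_0\Gamma/N)^{p+1}$ and $\eta=d\,\Gamma e^aN\delta$. Since $d\le\Gamma$, any $N$ above the bound (4) has $\eta\le c\varepsilon$, with $c$ as small as we wish. It also makes $gKh$ and $\delta$ small.

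Fix a trajectory in $\Omega\cap\{\mathcal A\le a\}$ and write $x_n=X_{nh}$. We construct a numerical trajectory with the same endpoint and compare the two densities there.

Use the norms $\|v\|_n=\sqrt K|v|/\sigma_n$. By Lemma 3 and Cauchy's estimates, on a $\|\cdot\|_n$-ball of constant radius about $x_n$,

$$\|\nabla\Phi_n-I\|\le CgKh,\qquad \operatorname{Lip}(\nabla\Phi_n)\le CgKh,\qquad\|\nabla T_n-\nabla\Phi_n\|\le C\delta. \tag{7}$$

Put $\hat x_N=x_N$ and solve $T_n(\hat x_n)=\hat x_{n+1}$ backwards. Let $e_n=\|\hat x_n-x_n\|_n$. While $e_{n+1}$ is small, the contraction principle gives a solution with $e_n\le2(e_{n+1}+\delta)$.

Let $a_n$ be the integral of $\chi$ over step $n$. By (1), $a_n\le2wKh\le1$. The tangent equation gives $\|\nabla\Phi_n(x_n)v\|_{n+1}\ge e^{-a_n}\|v\|_n$. Therefore

$$(e^{-a_n}-CgKh\,e_n)\,e_n\le\|\Phi_n(\hat x_n)-\Phi_n(x_n)\|_{n+1}\le e_{n+1}+2\delta ,$$

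and so $e_n\le\exp(a_n+CgKh\,e_n)(e_{n+1}+2\delta)$. Backward induction now gives

$$e_n\le6e^aN\delta=6\eta/(d\Gamma).$$

Indeed, the induction hypothesis and the crude bound make the terms $CgKh\,e_n$ sum to at most $C\eta\le1$.

By (7),

$$\sum_n\bigl|\log\det\nabla T_n(\hat x_n)-\log\det\nabla\Phi_n(x_n)\bigr|\le Cd\sum_n(\delta+gKh\,e_n)\le C\eta .$$

Also $|x_0|\le C\sqrt K$, so $|\log\rho_0(\hat x_0)-\log\rho_0(x_0)|\le Ce_0\le C\eta$.

By the area formula, the absolutely continuous part of the output law has density at least $e^{-C\eta}\rho_\Lambda$ at almost every such endpoint. Other numerical preimages only add mass. The total variation is thus at most $\varepsilon/4+\varepsilon/2+C\eta\le\varepsilon$.

The scheme entered only through Lemma 3. Hence (4) also holds for extrapolated DDIM, with an absolute constant. ∎

### A.3 Proof of Theorem 1

**The class.** On the test problem of Definition 1, the $h^{p+1}$ error coefficient is a nonzero polynomial $\mathsf c(\alpha)$. Fix $\alpha\in(0,1)$ with $\mathsf c(\alpha)\ne0$. Put $\ell=\Lambda^2\sigma_{\min}$ and $\kappa=\Lambda^{-q}$, where $q$ is a large constant. For $\theta\in[0,1]$ let $\phi=(1-\theta)\mathbf 1_{[1,2)}-\theta\mathbf 1_{[2,4)}$, and define

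$$p_{\rm c}(y)\ \propto\ |y|^{\alpha-1}\bigl[1+\kappa\operatorname{sgn}(y)\,\phi(|y|/\ell)\bigr],\qquad \ell/\Lambda\le|y|\le\ell\Lambda .$$

This density is at most $C/(\Lambda\sigma_{\min})$, so $p_{\rm c}\le\sigma_{\min}^{-1}p_{\rm u}$ for large $\Lambda$.

Below, constants may depend on $w$, $b$, $\alpha$ and the scheme. The notation $O^*$ hides a power of $\Lambda$ whose exponent is independent of $q$. Taking the constant of the theorem large ensures $h\le\kappa^2$ and $N\le e^{w\Lambda}$.

In the coordinate $z=x/\sigma$ the flow is

$$z'=F(z,\lambda)=g\,m(z,\lambda)-w\beta z,\qquad \beta=\frac b{b+\sigma^2},$$

where $m$ is the mean of the law proportional to $p_{\rm c}(\sigma u)e^{zu-u^2/2}du$. Its variance is $\partial_zm$, so $0\le\partial_zm\le(\ell\Lambda/\sigma)^2$. We write $T_n$ and $\Phi_n$ in this coordinate.

**Step 1: regularity and contraction.** Call $\sigma\ge\ell/\Lambda$ the *main range*. In this range the support of $u$ either lies in $[-1,1]$ or contains one of $[\frac12,1]$ and $[1,2]$. All moments of $u$ are therefore uniformly bounded for bounded $z$, and so are all derivatives of $m$ in $(z,\lambda,\kappa)$. Taylor's theorem gives

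$$T_n-\Phi_n=h^{p+1}\tau(z,\lambda_n,\kappa)+O(h^{p+2}),\qquad T_n',\ \Phi_n'=\exp\bigl(h\,\partial_zF+O(h^2)\bigr), \tag{8}$$

where $\tau$ has bounded derivatives.

We have $\int(1-\beta)\,d\lambda\le C$ and $\int_{\sigma\ge\ell\Lambda}(\ell\Lambda/\sigma)^2d\lambda\le\frac12$. The rest of the main range has length $2\log\Lambda$. So any product of consecutive derivatives in (8) is $O^*(1)$. The product from the start to $\sigma_n$ is $O^*(\sigma_n^w)$. While $\sigma_n\ge\ell\Lambda$ it is at most $C\sigma_n^w$, with $C$ independent of the bound on $z$.

Since $F(0,\lambda)=O(\kappa)$, induction shows that trajectories from $0$ remain $O^*(\kappa)$ and trajectories from $[-3,3]$ remain bounded. At the last mesh point $n_*$ of the main range,

$$\text{all numerical trajectories from }[-3,3]\text{ agree up to }O^*(\sigma_{\min}^w). \tag{9}$$

**Step 2: the sign becomes fixed.** Suppose $|z|\ge e^{-\Lambda^{3/2}}$ at some level $\sigma\le2\ell/\Lambda$. We claim that both the flow and the scheme keep the sign of $z$ until $\sigma_{\min}$.

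At these levels $|u|\le\Lambda^3$. Thus $|m|\le\Lambda^3$ everywhere, and the derivatives of $m$ are $O^*(1)$ for bounded $z$. The odd part of $p_{\rm c}$ lies in $|y|\ge\ell$, and $\ell/\sigma\ge\Lambda/2$. Comparing its posterior weight with that of $[\ell/\Lambda,2\ell/\Lambda]$ gives $|m(0,\lambda)|\le e^{-c\Lambda^2}$.

Since $\partial_zF\ge-w$, we have $T_n'\ge1-gh$ on $[-1,1]$. Also $|T_n(z)-z|\le Ch(|z|+\Lambda^3)$ for all $z$. Hence, for $z\ge0$,

$$F\ge-wz-e^{-c\Lambda^2},\qquad T_n(z)\ge\min\bigl\{\tfrac12,\ (1-gh)z-Ce^{-c\Lambda^2}\bigr\}.$$

Symmetric bounds hold for $z\le0$. The remaining time is at most $\log(2\Lambda)$ and there are at most $e^{w\Lambda}$ steps, which proves the claim.

**Step 3: balancing the exact flow.** Let $\bar z$ be the exact trajectory from $0$. If $\theta=0$, then $F(0,\lambda)>0$ for all $\lambda$, so $\bar z(\Lambda)>0$. If $\theta=1$, then $\bar z(\Lambda)<0$. Fix $\theta$ with $\bar z(\Lambda)=0$. This choice does not depend on $N$.

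The flow is increasing, so each sign has probability $\frac12$. Lemma 2 with $k=\Lambda$ gives $U_{\rm c}(X_\Lambda,\sigma_{\min})\le C\Lambda$ with probability at least $0.99$. On $|x|<\Lambda\sigma_{\min}/2$ we have $U_{\rm c}\ge\Lambda^2/8$. This proves (a). By Step 2,

$$|\bar z|<e^{-\Lambda^{3/2}}\quad\text{for }\sigma\le2\ell/\Lambda. \tag{10}$$

**Step 4: the numerical offset.** With $s=\sigma/\ell$, define

$$Z=\int_{1/\Lambda}^{\Lambda}y^{\alpha-1}e^{-y^2/2s^2}dy,\qquad v=\frac{d\log Z}{d\log s},\qquad f=\frac g{sZ}\int_1^4 y^\alpha\phi(y)e^{-y^2/2s^2}dy .$$

At $z=\kappa=0$ we have $\partial_zF=gv-w\beta$ and $\partial_\kappa F=f$. By Step 1, $\bar z=\kappa z_1+O^*(\kappa^2)$ on the main range, where

$$z_1'=(gv-w\beta)z_1+f,\qquad z_1(0)=0 .$$

The integrating factor $G=Z^gs^{-w}\beta^{-w/2}$ is $O^*(1)$ and satisfies $(Gz_1)'=Gf$.

Let $\hat z_n$ be the numerical trajectory from $0$, and let $e_n=\hat z_n-\bar z(\lambda_n)$. Step 1 gives $e_n=O^*(h^p)=O^*(\kappa^2)$. By symmetry $\tau(0,\lambda,0)=0$. Put $\tau_1=z_1\partial_z\tau+\partial_\kappa\tau$, with the derivatives taken at $z=\kappa=0$. The mean value theorem for $\Phi_n$ and (8) give

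$$G_{n+1}e_{n+1}=e^{O^*(h\kappa)}G_ne_n+\kappa h^{p+1}\bigl(G_{n+1}\tau_1(\lambda_n)+O^*(\kappa)\bigr).$$

Summing,

$$G_{n_*}e_{n_*}=\kappa h^p\bigl(\mathcal M+O^*(\kappa)\bigr),\qquad\mathcal M=\int_{\rm main}G\tau_1\,d\lambda. \tag{11}$$

**Step 5: $\mathcal M$ has a nonzero limit.** Linearizing the scheme is the same as applying it to the linearized problem. Therefore

$$\tau_1=\mathsf c\,z_1+\sum_{i=0}^p\mathsf d_i\,f^{(i)},$$

where $\mathsf c$ and $\mathsf d_i$ are fixed polynomials in $v$, $\beta$ and their $\lambda$-derivatives. They are uniformly bounded on the main range.

Use the shifted time $t=-\log s$ and let $\Lambda\to\infty$. At fixed $t$ we have $Z\to C_\alpha s^\alpha$, $v\to\alpha$ and $\beta\to1$, together with derivatives. So $\mathsf c\to\mathsf c(\alpha)$, each $\mathsf d_i$ tends to a constant, and $G$ tends to an exponential in $t$.

To pass to the limit under the integral, note that $Z\le C_\alpha s^\alpha$ implies

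$$|Gf^{(i)}|\le H(t):=Cs^{-1}e^{-1/(4s^2)},\qquad\int(1+|t|)H\,dt<\infty .$$

By (10), the final value of $Gz_1$, which equals $\int_{\rm main}Gf$, is $O^*(\kappa)=o(1/\Lambda)$. Hence

$$|Gz_1|\le\min\Bigl\{\int_{-\infty}^tH,\ \int_t^\infty H\Bigr\}+o(1/\Lambda).$$

The first term is integrable and the main range has length at most $\Lambda$. So dominated convergence applies.

Along a subsequence with $\theta\to\theta_\infty$, scaling $y$ by $2$ shows that

$$Gf\to(1-\theta_\infty)Q(t)-c'\theta_\infty Q(t+\log2),$$

for a fixed integrable function $Q>0$ and a constant $c'>0$. This limit has integral zero. Thus $\theta_\infty=1/(1+c')<1$ along every such subsequence, and

$$Gz_1\to-(1-\theta_\infty)\int_t^{t+\log2}Q .$$

The limit of $G$ is an exponential. Integration by parts therefore makes the limit of each $\int Gf^{(i)}$ a multiple of the limit of $\int Gf$, which is zero. We conclude that

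$$\mathcal M\to-\mathsf c(\alpha)\,(1-\theta_\infty)\log2\int Q\ \ne0 .$$

**Step 6: conclusion.** Fix $q$ large enough for the estimates above. By (10) and (11),

$$|\hat z_{n_*}|\ge\Lambda^{-C_1}h^p-e^{-\Lambda^{3/2}}$$

for some constant $C_1$. The upper limit on $N$ gives $h^p\ge\Lambda^{pC}\sigma_{\min}^w$. For large $C$ this offset dominates the spread in (9). All numerical trajectories from $[-3,3]$ then have the same sign at $n_*$, and size at least $\sigma_{\min}^w>e^{-\Lambda^{3/2}}$. By Step 2 they keep that sign. Since $\mathbb P(|X_0|\le3)>0.99$, part (b) follows. ∎

### A.4 Proofs of Theorem 2 and Corollary 1

*Theorem 2(a).* Convolution preserves log-concavity, so $J_{\rm u}=I+\sigma^2\nabla^2\log p_{{\rm u},\sigma}\preceq I$. As $J_{\rm c}\succeq0$, we get $\chi\le w$. Apply Proposition 1 with $a=w\Lambda$.

*Theorem 2(b).* Call the manifold $M$. For $r\le1$, balls of radius $r$ centred on $M$ have mass at least $cr^d$, so $k=O(\Lambda)$. Apply Lemma 2 with horizon $n$ and accuracy $2^{-n}\varepsilon$ for each $n\ge2$. With probability at least $1-\varepsilon/2$, both $U_i$ are at most $C(1+\lambda)$ for all $\lambda$. On this event $\chi\le C(1+\lambda)$ and $\operatorname{dist}(X_\lambda,M)\le C\sigma\sqrt{1+\lambda}$.

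Let $y_0\in M$ be nearest to $x$. Compactness and $C^2$ regularity give $|(x-y_0)\cdot(y-y_0)|\le C|x-y_0|\,|y-y_0|^2$ for all $y\in M$. As $\lambda\to\infty$, the marginal posterior at $X_\lambda$ is therefore proportional to $\exp(-(1+o(1))|y-y_0|^2/2\sigma^2)\,p_{\rm u}(dy)$.

By dominated convergence in a chart, $(Y-y_0)/\sigma$ approaches the standard Gaussian on the tangent space, with second moments and uniformly in $y_0$. Thus $J_{\rm u}\preceq(1+o(1))I$ and $\mathcal A\le(w+o(1))\Lambda$ on our event. Apply Proposition 1.

*Corollary 1.* Theorem 1 gives the lower bound, and Theorem 2(a) with $k=O(\Lambda)$ gives the upper bound. In Theorem 1, any coupling moves mass $0.48$ by at least $\Lambda\sigma_{\min}/2$. At the largest permitted $N$, this gives $W_1\ge h^{p/w+o(1)}$. ∎

### A.5 Proof of Theorem 3

**Step 1: excess variance is detectable.** Fix $(x,\sigma)$ with $U_{\rm c},U_{\rm u}\le K$, and a unit vector $v$. Let $P$ and $Q$ be the laws of $\xi=v\cdot(Y-D_{\rm c})/\sigma$ under $\mu_{\rm c}$ and $\mu_{\rm u}$. Then

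$$v^\top(wJ_{\rm u}-gJ_{\rm c})v\le w\,\mathbb E_Q\xi^2-g\,\mathbb E_P\xi^2 .$$

Set $\zeta=1/(10g)$ and $M=800g^2\log\Gamma$. For $r>0$ define

$$I_r=\mathrm{KL}\bigl(\mu_{\rm c}*\mathcal N(0,\sigma^2r^2I/M)\ \big\|\ \mu_{\rm u}*\mathcal N(0,\sigma^2r^2I/M)\bigr).$$

This quantity does not depend on $v$.

Let $\Xi$ be an independent standard normal, and let $P_r,Q_r$ be the probabilities of $\{|\xi+r\Xi/\sqrt M|>r\}$ under $P,Q$. Data processing and the Hellinger bound give $(\sqrt{Q_r}-\sqrt{P_r})^2\le I_r$. By Young's inequality, $Q_r\le(1+\zeta)P_r+2I_r/\zeta$. Since $\mathbb P(|\Xi|>\zeta\sqrt M)\le2\Gamma^{-4}$,

$$Q\bigl(|\xi|>(1+\zeta)r\bigr)\le(1+\zeta)\,P\bigl(|\xi|>(1-\zeta)r\bigr)+2I_r/\zeta+6\Gamma^{-4}.$$

Integrate against $2r\,dr$ on $[0,\Gamma]$ to get

$$\mathbb E_Q\min(\xi^2,\Gamma^2)\le\frac{(1+\zeta)^3}{(1-\zeta)^2}\,\mathbb E_P\xi^2+Cg\int_0^\Gamma rI_r\,dr+C\Gamma^{-2}.$$

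The first coefficient is at most $1+10\zeta$, and $w(1+10\zeta)\le g$. By (1), $\mathbb E_Q\xi^4\le CK^2$, so truncation changes $\mathbb E_Q\xi^2$ by at most $CK^2/\Gamma^2$. Multiplying by $w$ and maximizing over $v$ gives

$$\chi\le\frac C\Lambda+Cg^2\int_0^\Gamma rI_r\,dr. \tag{12}$$

**Step 2: the information telescopes.** Let $\mathcal K(\lambda)=\mathrm{KL}(p_{{\rm c},\sigma}\|p_{{\rm u},\sigma})$. It is nondecreasing and bounded by $\mathrm{KL}(p_{\rm c}\|p_{\rm u})$, which we may assume finite.

Observe $Y$ twice, with independent Gaussian noises of levels $\sigma$ and $\sigma r/\sqrt M$. The precision-weighted average is a sufficient statistic and has noise level $\sigma e^{-t_r}$, where $t_r=\frac12\log(1+M/r^2)$. The chain rule for relative entropy gives

$$\int I_r\,p_{{\rm c},\sigma}\,dx=\mathcal K(\lambda+t_r)-\mathcal K(\lambda).$$

The integral of the right side over $\lambda$ is at most $t_r\,\mathrm{KL}(p_{\rm c}\|p_{\rm u})$. Finally, $\int_0^\Gamma rt_r\,dr\le CM\log\Gamma$. Integrating (12) proves (a).

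**Step 3: transfer to the guided law.** If $p_{\rm c}\le e^kp_{\rm u}$, then $\mathrm{KL}(p_{\rm c}\|p_{\rm u})\le k$ and $\tilde p_\sigma\le e^{wk}p_{{\rm c},\sigma}$. By (5) and part (a),

$$\mathbb E[\mathcal A\,\mathbf 1_\Omega]\le CBe^{wk}(1+g^4k\log^2\Gamma).$$

For fixed $w,k,\varepsilon$ we have $\Gamma=O(d\Lambda^2)$. By Markov's inequality, Proposition 1 applies with $a=C'\log^2(d\Lambda)$. This proves (b). ∎

### A.6 Proof of Theorem 4

By Section A.2, the bound (4) holds for extrapolated DDIM with an absolute constant. Choose $p=\lceil a+\log(\Gamma^3/\varepsilon)\rceil$. Then $O(\Gamma)$ steps suffice, and the number of evaluations is $O(\Gamma p^2)$.

For (a), estimate (1) gives $\chi\le2wK$ on $\Omega$, so we may take $a=2\Gamma$; also $\log(\Gamma^3/\varepsilon)=O(\Gamma)$. For (b), take $a=w\Lambda$ as in Section A.4. For (c), take $a=C'\log^2(d\Lambda)$ as in Section A.5. ∎
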